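# The Price of Positivity for Pseudo-Stochastic Rational Languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear-algebraic methods of probabilistic grammatical inference output multiplicity automata (MA) that may give negative values to some words. Such a pseudo-stochastic language can be pruned into a stochastic language, but the result need not be rational. We ask whether some rational stochastic language of comparable size lies nearby when the negative mass is very small. The answer is no. For every constant $C$, there are MA with $n$ states, mean word length at most $L$ and negative mass at most $L^{-C}$ that are at almost maximal distance from every rational stochastic language with $L^{c\sqrt n}$ states, where $c>0$ depends only on $C$. This already happens when $L$ is polynomial in $n$. The bound is unconditional, and the approximating automaton may have weights of either sign. We also prove that $L^{O(\sqrt n)}$ states always suffice when $C$ is a large enough constant and $L$ is large with respect to $n$. In that range, the price of positivity is $L^{\Theta(\sqrt n)}$.

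## 1 Introduction

Probabilistic grammatical inference seeks to approximate an unknown distribution over words from a sample. Multiplicity automata (MA) are attractive models for this task. They are more expressive than probabilistic automata (PA), and they can be estimated by linear algebra, as in the algorithm DEES [5] and in spectral methods [9].

These methods share a difficulty, known as the *negative probability problem* [16,17]. The estimated series can take negative values, and it is undecidable whether an MA defines a stochastic language [4]. Habrard, Denis and Esposito [8] proposed to accept such outputs, which they called *pseudo-stochastic rational languages*. An absolutely convergent one, $r$, can be pruned into a stochastic language $p_r$ at $\ell_1$ distance $2N_r$, where $N_r$ is the negative mass of $r$. They showed that $p_r$ need not be rational. They also observed experimentally that a small MA can approximate such a non-rational target well.

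This leaves a basic question. Do pseudo-stochastic languages approximate more distributions than rational stochastic languages of similar size, or can a tiny negative mass always be removed at a modest cost in states? The non-rationality of $p_r$ does not decide the matter, since every distribution is a limit of rational ones.

We give two results. Both concern series with $n$ states and mean word length at most $L$.

First, negative values are an exponentially valuable resource (Theorem 1). For every $C$, we construct $r$ with $N_r\le L^{-C}$ such that all rational stochastic languages with $L^{c\sqrt n}$ states are at distance $2-o(1)$ from $p_r$. Here $c>0$ depends only on $C$, and $L$ may be polynomial in $n$. On the target $p_r$, an $n$-state MA has error at most $2L^{-C}$. A learner that must output a rational stochastic language needs exponentially many states to achieve any non-trivial accuracy, whatever its sample size and running time.

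Second, the square root is the right exponent (Theorem 2). If $C$ is a large enough constant and $L\ge 2n^n$, then $L^{O(\sqrt n)}$ states always suffice.

The closest earlier separations start from a nonnegative function and show that a particular way of guaranteeing nonnegativity is costly. Nonnegative weights can be exponentially costly even for approximate sampling [1]. Representations by squares or by quantum models can be costly or impossible for exact representation [6,7]. Those arguments give no lower bound against an arbitrary MA whose *values* are nonnegative, since their targets are themselves small automata of that kind. Theorem 1 holds against all such automata. It covers PA, quadratic weighted automata [2], norm-observable models [17] and any other parametrization of rational stochastic languages. Its proof also limits the nonnegative rounding of tensor trains called for in [18].

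The lower bound uses a dual witness, in the manner of the generalized discrepancy method [10,15]. The upper bound iterates the idea, due to Lovett [12] and Rothvoss [14], of extracting large rectangles from a factorization of norm $\sqrt n$. It then squares an automaton, as in [2,17].

Section 2 gives the definitions. Section 3 proves the lower bound and Section 4 the upper bound. Three technical lemmas are proved in the Annex.

## 2 Definitions and notations

### 2.1 Rational series and stochastic languages

A *series* over a finite alphabet $\Sigma$ is a map $r:\Sigma^*\to\mathbb R$. We write $\|r\|_1=\sum_w|r(w)|$, and $r(V)=\sum_{w\in V}r(w)$ for $V\subseteq\Sigma^*$. For a real number $t$, let $t_+=\max(t,0)$. A *stochastic language* is a nonnegative series of sum 1. Two stochastic languages are at distance at most 2.

An MA with $n$ states consists of a row vector $\iota$, a column vector $\tau$ and real $n\times n$ matrices $A_c$ for $c\in\Sigma$. It computes the *rational* series
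$$r(c_1\cdots c_t)=\iota A_{c_1}\cdots A_{c_t}\tau .$$
The *rank* of $r$ is the least number of states of such an MA. It equals the rank of the Hankel matrix $(r(uv))_{u,v}$. The pointwise square of a series of rank $M$ has rank at most $M^2$ [3].

If $q$ is a stochastic language of rank $M$, the matrix $(q(uv\Sigma^*))_{u,v}$ has rank at most $M$. Indeed, its columns are pointwise limits of vectors in the finite-dimensional column space of the Hankel matrix.

### 2.2 Pseudo-stochastic rational languages

A series is *pseudo-stochastic* if it has sum 1 and is computed by an MA such that $\sum_cA_c$ has spectral radius less than 1 [8].

**All pseudo-stochastic languages in this paper are absolutely convergent.** For an absolutely convergent rational series the spectral condition is automatic. In a minimal MA, each entry of $A_w$ is a fixed linear combination of values $r(uwv)$, so the powers of $\sum_cA_c$ tend to zero.

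The *negative mass* and the *mean length* of $r$ are
$$N_r=\sum_w(-r(w))_+,\qquad \ell(r)=\sum_w|w|\,|r(w)|.$$
Thus $\|r\|_1=1+2N_r$. The stochastic language $p_r$ is generated letter by letter. After a prefix $u$, one stops or appends $c$ with probabilities proportional to $r(u)_+$ and $r(uc\Sigma^*)_+$. It satisfies $\|p_r-r\|_1=2N_r$ [5,8].

**Definition 1.** The *price of positivity* $\Pi(n,L,\eta)$ is the least $M$ with the following property. Every pseudo-stochastic $r$ of rank at most $n$, with $\ell(r)\le L$ and $N_r\le\eta$, is within distance $1/2$ of a rational stochastic language of rank at most $M$.

### 2.3 Matrices of small rank

Both proofs use the following standard fact.

**Lemma 1.** *Let $U$ be a matrix of rank $M$ on $X\times Y$, where $X$ is finite and $\|\cdot\|_1$ is taken with respect to positive weights on $X$. Then*
$$U(x,y)=\sum_{i=1}^Ma_i(x)b_i(y),\qquad \|a_i\|_1=1,\qquad |b_i(y)|\le\|U(\cdot,y)\|_1 .$$

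*Proof.* By Auerbach's lemma, the column space has a basis of unit vectors whose coordinate functionals have norm 1. Expand each column in this basis. ∎

On a product of probability spaces, we identify a function $U$ with the operator $g\mapsto\mathbb E_y[U(\cdot,y)g(y)]$ between the $L_2$ spaces. Its operator norm is $\|U\|_{\rm op}$. Its Hilbert–Schmidt norm is $\|U\|_2=(\mathbb E|U|^2)^{1/2}$. Its trace norm is the sum of its singular values.

## 3 Pseudo-stochastic languages that cannot be repaired

**Theorem 1.** *Let $C\ge1$ be an integer and let $k=30C+21$. Let $n\ge(35k^2)^2$ and $L\ge n^{27k}$. There is a pseudo-stochastic language $r$ over three letters, of rank at most $n$, with*
$$\ell(r)\le L,\qquad N_r\le L^{-C},$$
*such that every rational stochastic language $q$ of rank at most $L^{\sqrt n/(540k^2)}$ satisfies*
$$\min\big(\|q-r\|_1,\ \|q-p_r\|_1\big)\ge2-5L^{-1/10}.$$

We have not optimized the constants. The construction uses a sum of $k$ squared inner products, lowered by a small constant. This function is negative on a very thin set. A correction of small rank cannot be confined to that set, so it must move far more mass than the negative mass. Concatenating independent copies then amplifies the error without adding states.

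### 3.1 A thin set that small rank cannot isolate

Let $d=km$, and give $\Omega=[-1,1]^d$ the uniform probability measure. For $x,y\in\Omega$ and $1\le j\le k$, put
$$s_j(x,y)=\sum_{i\equiv j\ (\mathrm{mod}\ k)}x_iy_i-\frac13 .$$
These $k$ functions involve disjoint sets of coordinates. A *step function* on $\Omega\times\Omega$ is a function constant on the products of boxes from two finite partitions of $\Omega$.

**Lemma 2.** *Let $m\ge32k$, $D\ge36m^2$ and $0<\gamma\le1/6$. Let $U$ be a step function of rank $M\le D^{m/8}$. Suppose that $U\ge1$ wherever $|s_j|\le\gamma$ for all $j$. Then*
$$\mathbb E|U|\ge D^{-2k}/4 .$$

Note that the bound does not depend on $\gamma$.

*Proof.* Let $\phi$ be the symmetric triangular probability density on $[-\gamma,\gamma]$. Put $\Psi_j=\phi(s_j)$ and $\Psi=\prod_j\Psi_j$.

We first bound the mean of $\Psi$. The variable $S=s_j+1/3$ satisfies $|S|\le m$ and $\mathbb ES^2=m/9$. Given $y$, it is a sum of independent centred uniform variables. Its density $\varrho$ is therefore even and nonincreasing on $[0,\infty)$. Hence
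$$m/9\le1/4+2m^3\varrho(1/2),$$
so that $\varrho(1/2)\ge1/(36m^2)\ge1/D$. It follows that $\mathbb E\Psi_j\ge1/D$ and $\mathbb E\Psi\ge D^{-k}$.

Next, we split $\Psi$ into a bounded part and a part of very small operator norm. By Fourier inversion,
$$\Psi_j=\frac14\int_{\mathbb R}\hat\phi(\pi t/2)\,e^{\mathrm i\pi ts_j/2}\,dt,\qquad|\hat\phi|\le1 .$$
By Plancherel's theorem, the one-dimensional kernel $e^{\mathrm i\pi txy/2}$ on $[-1,1]$ has operator norm at most $|t|^{-1/2}$. Taking tensor products gives
$$\|e^{\mathrm i\pi ts_j/2}\|_{\rm op}\le\min(1,|t|^{-m/2}).$$
Let $h_j$ be the part of the integral where $|t|\le D$. Then $|h_j|\le D$, both $\Psi_j$ and $h_j$ have operator norm at most 1, and $\|\Psi_j-h_j\|_{\rm op}\le D^{1-m/2}$. Put $h=\prod_jh_j$. Replacing one tensor factor at a time, we obtain
$$\|\Psi\|_{\rm op}\le1,\qquad|h|\le D^k,\qquad\|\Psi-h\|_{\rm op}\le kD^{1-m/2}.\tag{1}$$

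Write $U=\sum_ia_ib_i$ as in Lemma 1. Let $K=16D^{2k}$ and
$$A=\Big\{x:\sum_i|a_i(x)|\le KM\Big\},\qquad B=\big\{y:\|U(\cdot,y)\|_1\le K\,\mathbb E|U|\big\}.$$
By Markov's inequality, the complements of $A$ and $B$ have measure at most $1/K$. Since $\Psi\ge0$ and $U\ge1$ on its support,
$$\mathbb E[\Psi U1_{A\times B}]\ge\mathbb E[\Psi1_{A\times B}]\ge D^{-k}-2K^{-1/2}\|\Psi\|_{\rm op}\ge D^{-k}/2 .$$
On the other hand, $|a_i|\le KM$ on $A$ and $|b_i|\le K\,\mathbb E|U|$ on $B$. So (1) gives
$$\mathbb E[\Psi U1_{A\times B}]\le\big(D^k+kD^{1-m/2}M^2K^2\big)\,\mathbb E|U| .$$
The second term in the parentheses is at most $256kD^{1-4k}\le1$. Comparing the two bounds proves the lemma. ∎

### 3.2 The automaton

Take $k,n,L$ as in Theorem 1. Let $m=\lfloor\sqrt n/k\rfloor-2$ and $d=km$. Let $D$ be the largest power of 2 with $D^{27k}\le L$, and write $\delta=D^{-3k}=2^{-\beta}$. Then
$$m\ge\max\Big(32k,\frac{\sqrt n}{2k}\Big),\qquad D\ge\frac n2\ge36m^2,\qquad\delta^{-9}\le L\le\delta^{-10}.\tag{2}$$

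**Words as points.** The alphabet is $\Sigma=\{0,1,\#\}$. For a bit $c$, let $\bar c=2c-1$. Define a linear map $P$ on $\mathbb R^d$ by $Pe_i=e_{i+1}$ for $i<d$ and $Pe_d=e_1/2$. For a binary word $v$, put
$$y(v)=\frac12\sum_{t=1}^{|v|}\bar v_tP^{t-1}e_1 .$$
Let $x(u)$ be the value of $y$ on the mirror image of $u$.

In other words, the bits are dealt cyclically to the $d$ coordinates. A coordinate that receives $t$ bits equals $\pm2^{-1}\pm\cdots\pm2^{-t}$. It ranges over the midpoints of the $2^t$ equal subintervals of $[-1,1]$. The words of any given length thus correspond to the centres of equal boxes that partition $\Omega$.

**One block.** A *block* is a word $u\#v\#$ with $u,v$ binary. Let $\vartheta=1/(4\beta d)$, and consider the distribution $\pi(u)=\vartheta((1-\vartheta)/2)^{|u|}$ on binary words. Define
$$f(u,v)=\sum_{j=1}^ks_j(x(u),y(v))^2-\delta^2,\qquad r_1(u\#v\#)=\frac{\pi(u)\pi(v)f(u,v)}{Z}.$$
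Here $Z=\mathbb E_{\pi\times\pi}f$, and $r_1$ vanishes outside the blocks. Let $\eta$ be the negative mass of $r_1$.

**Lemma 3.** *We have $1\le Z\le d$, $\ \ell(r_1)\le8\beta d^2$ and $\eta\le\delta^{2+k/3}$.*

*Proof.* See Annex 6.1. ∎

**Many blocks.** Let $T=\delta^{-8}$. With powers denoting concatenation products, put
$$r=\frac1T\sum_{t\ge0}\Big(1-\frac1T\Big)^tr_1^{\,t}.$$
A word has at most one factorization into blocks. Since $\eta T\le1/4$, the number $\rho=(1-1/T)(1+2\eta)$ is at most $1-1/(2T)$. Hence $r$ converges absolutely, its sum is 1, and
$$\|r\|_1=\frac1{1-2\eta(T-1)}\le1+4\eta T,\qquad \ell(r)\le\frac{\ell(r_1)}{T(1-\rho)^2}\le32\beta d^2T .$$
By Lemma 3 and (2),
$$N_r\le2\delta^{k/3-6}\le\delta^{10C}\le L^{-C},\qquad\ell(r)\le\delta^{-9}\le L.\tag{3}$$

**Lemma 4.** *The series $r$ has rank at most $n$.*

*Proof.* We first compute $f$ with registers that undergo affine updates.

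While $u$ is read, a register $z\in\mathbb R^d$ starts at 0, and a bit $c$ replaces it by $Pz+\bar ce_1/2$. At the first $\#$ we have $z=x(u)$. We then initialize $k$ accumulators to $-1/3$.

While $v$ is read, a bit $c$ adds $\bar cz_1/2$ to the first accumulator, shifts the accumulators cyclically, and replaces $z$ by $P^{\mathsf T}z$. The $t$-th bit thus adds $\bar v_t\langle x(u),P^{t-1}e_1\rangle/2$ to the accumulator of the class $t\bmod k$. At the second $\#$, the accumulators hold $s_1,\dots,s_k$ in some cyclic order.

An affine update acts linearly on the monomials of degree at most 2 in the registers, and $f$ is a linear combination of these monomials. Take one state for each monomial in each of the two phases. Multiply the transitions on bits by $(1-\vartheta)/2$ and those on $\#$ by $\vartheta$.

Add one state for the boundary between blocks. It is initial and has termination weight $1/T$. Its outgoing transitions are those of the register value $z=0$, multiplied by $1-1/T$. The second $\#$ returns to it through the linear form $f/Z$. This MA computes $r$, and its number of states is
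$$1+\binom{d+2}2+\binom{d+k+2}2\le k^2(m+2)^2\le n.\qquad∎$$

### 3.3 Distance from rational stochastic languages

**Proposition 1.** *Let $g\ge0$ be a function on blocks such that the matrix $(g(u\#v\#))_{u,v}$ has rank at most $D^{m/9}$. Then $\|g-r_1\|_1\ge4\delta^3$.*

*Proof.* Fix two lengths, both at least $2\beta d$, and consider the words $u,v$ of these lengths. The product $\pi(u)\pi(v)$ is then constant. Identify words with their boxes, and define the step function
$$U=\frac2{\delta^2}\left(\frac{Z\,g(u\#v\#)}{\pi(u)\pi(v)}-f(u,v)\right).$$
Since $f$ is quadratic in $x(u)$, the rank of $U$ is at most $D^{m/9}+(d+1)^2\le D^{m/8}$.

Every coordinate has received at least $2\beta$ bits, so the boxes have half-width at most $\delta^2$. Suppose that $|s_j|\le\delta^2$ for all $j$ at some point. At the corresponding centres we have $|s_j|\le3m\delta^2$, and hence
$$f\le9km^2\delta^4-\delta^2\le-\delta^2/2 .$$
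As $g\ge0$, it follows that $U\ge1$ at this point. Lemma 2 gives $\mathbb E|U|\ge D^{-2k}/4$.

Under $\pi\times\pi$, both lengths are at least $2\beta d$ with probability at least $1/4$. Summing over these pairs of lengths,
$$\|g-r_1\|_1\ge\frac{\delta^2D^{-2k}}{32Z}\ge\frac{\delta^3D^k}{32d}\ge4\delta^3.\qquad∎$$

*Proof of Theorem 1.* By (3) and Lemma 4, only the distance remains to be bounded. Consider the stochastic languages
$$p_1=\frac{(r_1)_+}{1+\eta},\qquad p=\frac1T\sum_{t\ge0}\Big(1-\frac1T\Big)^tp_1^{\,t}.$$
We have $\|p_1-r_1\|_1=2\eta\le\delta^3$. Also $r\ge p$ on the support of $p$, so $\|r-p\|_1=\|r\|_1-1=2N_r$.

Let $q$ be as in the theorem. By (2), its rank is at most $D^{m/9}$. For a word $z$ with $q(z\Sigma^*)>0$, define on blocks
$$g_z(w)=q(zw\Sigma^*)/q(z\Sigma^*).$$
The blocks form a prefix code, so $g_z$ has sum at most 1. By Section 2.1, Proposition 1 applies to it, and $\|g_z-p_1\|_1\ge3\delta^3$. The Cauchy–Schwarz inequality gives $\|g_z-p_1\|_1\le2\|\sqrt{g_z}-\sqrt{p_1}\|_2$, with the norm taken over words. Therefore
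$$\sum_w\sqrt{p_1(w)g_z(w)}\le1-\tfrac18\|g_z-p_1\|_1^2\le1-\delta^6 .$$
By induction on $t$, summing over the words $z$ made of $t$ blocks,
$$\sum_z\sqrt{p_1^{\,t}(z)\,q(z\Sigma^*)}\le(1-\delta^6)^t .$$
For these words, $p(z\Sigma^*)\le p_1^{\,t}(z)$. The words with fewer than $t$ blocks have $p$-mass at most $t/T$. Taking $t=\delta^{-7}$, we obtain
$$\sum_w\min(p(w),q(w))\le\delta+e^{-1/\delta}\le2\delta .$$
Thus $\|q-p\|_1\ge2-4\delta$. Both $r$ and $p_r$ are within $4N_r\le L^{-1/10}$ of $p$, and $\delta\le L^{-1/10}$. ∎

The proof uses the rank of $q$ at only one position at a time. It therefore also applies to nonnegative models whose transition matrices depend on the position, such as tensor trains.

## 4 A matching upper bound

**Theorem 2.** *There is an absolute constant $c_0$ with the following property. Let $n\ge2$, $L\ge1$ and $0<\epsilon\le1/2$. Let $r$ be a pseudo-stochastic language of rank at most $n$, over any finite alphabet, with*
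$$\ell(r)\le L,\qquad N_r\le n^{-c_0n}(\epsilon/L)^{c_0}.$$
*Then some rational stochastic language $q$ of rank at most $(nL/\epsilon)^{c_0\sqrt n}$ satisfies $\|q-r\|_1\le\epsilon$.*

We approximate $\sqrt{r_+}$ by a rational series and square it. The difficulty is the singularity of the square root at zero. To handle it, we write the square root as an integral of exponentials and build each exponential by successive doublings.

### 4.1 Combinations of rectangles

In this subsection and the next, $X$ and $Y$ are finite probability spaces with full support. The function $f:X\times Y\to[-1,1]$ has rank at most $n$. Put
$$\theta=\Pr[f<0],\qquad H=4n\ln(2n),\qquad\kappa=\frac1{400\sqrt n}.$$
A *rectangle* is a nonempty set $R=A\times B$. We write $|R|$ for its probability and $\mathbb E_R$ for the conditional expectation on it. A *combination* is a sum $\sum_ic_i1_{R_i}$ with $c_i\ge0$, and its *weight* is $\sum_ic_i$.

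We say that $f$ is *$\Gamma$-factored* on a rectangle if $f(x,y)=\langle a_x,b_y\rangle$ there, for vectors $a_x,b_y\in\mathbb R^n$ of squared length at most $\Gamma$. A rectangle $Q$ is *bad* if $\Pr[f<0\mid Q]\ge e^{-2H}$.

**Lemma 5.** *Every rectangle $R$ has a partition into rectangles $Q$, each contained in a rectangle $\hat Q\subseteq R$, such that $f$ is $\Gamma_Q$-factored on $Q$ and*
$$\Gamma_Q=16\sqrt n\,(\mathbb E_{\hat Q}f^2)^{1/2},\qquad\sum_Q\big(|\hat Q|/|R|\big)^{3/8}\le4 .$$

*Proof.* See Annex 6.2. ∎

**Lemma 6.** *Let $\lambda>0$, and let $f$ be $\Gamma$-factored on a rectangle $Q$ that is not bad. There is a combination $G_Q$ of subrectangles of $Q$, of weight at most $e^{6\lambda\Gamma}$, such that:*

1. *$G_Q\le e^{-\lambda f}$, with equality on $Q\cap\{f\ge0\}$;*
2. *$\lambda f\ge-H$ on the support of $G_Q$;*
3. *$\mathbb E_Q[G_Q\cosh(\lambda f)]\le5$.*

*Proof.* See Annex 6.3. ∎

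### 4.2 Exponentials and square roots

Lemma 6 alone has a cost exponential in $\lambda$. However, $f$ is typically small on the rectangles it produces, so it can be factored again there with a smaller $\Gamma$. The next proof exploits this.

**Proposition 2.** *For $\Lambda>0$ and $0<\omega\le1$, there is a combination $G$ of weight at most $64(1+\Lambda)^5/\omega$ such that*
$$\|G-e^{-\Lambda f_+}\|_2^2\le64(1+\Lambda)^5\omega^\kappa+2(1+\Lambda)e^{4H}\theta .$$

*Proof.* Let $J\ge1$ be the least integer with $2^J-1\ge\Lambda$. Then $J+1\le2^J\le2(1+\Lambda)$. For $0\le j\le J$, put
$$\lambda_j=\frac{2^{j-1}\Lambda}{2^J-1},\qquad h_j(R)=\mathbb E_R\cosh(\lambda_jf).$$
We have $\lambda_0\le1/2$ and $\lambda_1+\cdots+\lambda_J=\Lambda$.

Start from $G_0=1_{X\times Y}$. To obtain $G_j$ from $G_{j-1}$, partition each of its rectangles by Lemma 5. Discard the bad pieces, and let $B_j$ be the sum of the discarded terms. Replace each remaining $1_Q$ by the combination $G_Q$ of Lemma 6, with $\lambda=\lambda_j$.

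*The potential.* For $G_j=\sum_ic_i1_{R_i}$, define
$$\Phi_j=\sum_ic_i|R_i|^{1-\kappa}h_j(R_i)^{1/2}.$$
Then $\Phi_0\le2$. We claim that $\Phi_j\le32\Phi_{j-1}$.

Consider a retained piece $Q$ of a rectangle $R$ of $G_{j-1}$. Write $G_Q=\sum_ic_i1_{R_i}$ and $\sigma^2=\mathbb E_{\hat Q}f^2$. By Hölder's inequality, the bound $h_j\ge1$ and Lemma 6,
$$
\begin{aligned}
\sum_ic_i|R_i|^{1-\kappa}h_j(R_i)^{1/2}
&\le\Big(\sum_ic_i\Big)^\kappa\Big(\sum_ic_i|R_i|h_j(R_i)\Big)^{1-\kappa}\\
&\le e^{6\kappa\lambda_j\Gamma_Q}(5|Q|)^{1-\kappa}
\le5e^{\lambda_{j-1}\sigma/2}|\hat Q|^{1-\kappa}.
\end{aligned}
$$
The function $t\mapsto\cosh\sqrt t$ is convex, so
$$e^{\lambda_{j-1}\sigma}\le2h_{j-1}(\hat Q)\le2h_{j-1}(R)\,|R|/|\hat Q| .$$
The contribution of $Q$ is therefore at most
$$5\sqrt2\,|R|^{1-\kappa}h_{j-1}(R)^{1/2}\big(|\hat Q|/|R|\big)^{1/2-\kappa}.$$
Since $1/2-\kappa\ge3/8$ and $20\sqrt2<32$, Lemma 5 proves the claim. Consequently $\Phi_J\le64(1+\Lambda)^5$.

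*The discarded pieces.* By induction, $G_j\le e^{-(\lambda_1+\cdots+\lambda_j)f}$. For $j\ge1$, we have $\lambda_jf\ge-H$ on the support of $G_j$, and $\lambda_1+\cdots+\lambda_j\le2\lambda_j$. So $G_j\le e^{2H}$ for all $j$. As $B_j\le G_{j-1}$ is a combination of bad rectangles,
$$\mathbb EB_j\le e^{2H}\,\mathbb E[B_j1_{f<0}]\le e^{4H}\theta .$$
On $\{f\ge0\}$ we have $G_j=(G_{j-1}-B_j)e^{-\lambda_jf}$. Hence, on that set,
$$0\le e^{-\Lambda f}-G_J\le B_1+\cdots+B_J .$$

*The small rectangles.* Let $G$ consist of the terms of $G_J$ with $|R_i|\ge\omega$. Its weight is at most $\Phi_J/\omega$, and $\mathbb E[G_J-G]\le\omega^\kappa\Phi_J$.

On $\{f\ge0\}$, the difference $e^{-\Lambda f}-G$ lies in $[0,1]$. The integral of its square over this set is thus at most $\omega^\kappa\Phi_J+Je^{4H}\theta$. On $\{f<0\}$ we have $|G-1|\le e^{2H}$, which contributes at most $e^{4H}\theta$. ∎

**Proposition 3.** *Let $0<\zeta\le1/2$, and suppose that $\theta\le e^{-4H}\zeta^9$. There is a function $g$ of rank $\zeta^{-O(\sqrt n)}$ with $\|g-\sqrt{f_+}\|_2\le4\zeta$.*

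*Proof.* For $0\le t\le1$,
$$\sqrt t=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-\Lambda t})\,\Lambda^{-3/2}\,d\Lambda .$$
Restricting the integral to $[\zeta^2,\zeta^{-2}]$ changes the value by at most $2\zeta$. On that interval, the measure $\Lambda^{-3/2}d\Lambda/(2\sqrt\pi)$ has mass at most $1/\zeta$.

For $\Lambda\le\zeta^{-2}$, we have $64(1+\Lambda)^5\le\zeta^{-21}$ and $2(1+\Lambda)\le\zeta^{-4}$. Apply Proposition 2 with $\omega=\zeta^{26/\kappa}$. The squared error is at most $2\zeta^5\le\zeta^4$. The trace norm of a combination is at most its weight. So $1-e^{-\Lambda f_+}$ is within $\zeta^2$ of the trace-norm ball of radius $\zeta^{-22}/\omega$.

By convexity, $\sqrt{f_+}$ is within $3\zeta$ of a function of trace norm at most $W=\zeta^{-23}/\omega$. Delete the singular values of this function that are smaller than $\zeta^2/W$. This adds an error of at most $\zeta$ and leaves rank at most $W^2/\zeta^2=\zeta^{-48-52/\kappa}$. ∎

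### 4.3 Back to automata

We use the tensor-train approximation theorem [13, Theorem 2.2]. Let $\psi$ be a real function on words of length $l$. Suppose that, for each $t<l$, the matrix $(\psi(uv))_{|u|=t,\,|v|=l-t}$ is within Frobenius distance $\alpha$ of a matrix of rank at most $M$. Then $\psi$ is within Euclidean distance $\sqrt l\,\alpha$ of a function of the form $A^{(1)}_{c_1}\cdots A^{(l)}_{c_l}$, where the matrices have at most $M$ rows and columns.

*Proof of Theorem 2.* Put
$$l=\lceil8L/\epsilon\rceil,\qquad K=2(n+1),\qquad\zeta=\frac{\epsilon}{112\sqrt{Kl}} .$$
The words longer than $l$ carry absolute mass at most $\epsilon/8$. Pad the other words to length $l$ with a new letter, and give the value 0 to incorrectly padded words. At any cut, the resulting matrix $F$ has rank at most $n+1$. Indeed, the rows without padding come from the Hankel matrix of $r$, and the other rows are supported on a single column. The absolute values of the entries of $F$ sum to at most 2.

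Delete the zero rows and columns of $F$, and apply Lemma 1 with unit weights. Take probability distributions $\mu$ proportional to $\sum_i|a_i|$ and $\nu$ proportional to $\|F(\cdot,y)\|_1$. Then
$$F(x,y)=K\mu(x)\nu(y)f_0(x,y),\qquad|f_0|\le1 .$$
The function $f=(f_0+\zeta^2)/2$ has rank at most $n+2$. By Markov's inequality, $\Pr_{\mu\times\nu}[f<0]\le N_r/\zeta^2$. For $c_0$ large enough, Proposition 3 applies with $n+2$ in place of $n$. Moreover, $|\sqrt{2f_+}-\sqrt{(f_0)_+}|\le\zeta$. Rescaling rows and columns, we find that the entrywise root $\sqrt{F_+}$ is within Frobenius distance $7\sqrt K\,\zeta$ of a matrix of rank $M=\zeta^{-O(\sqrt n)}$.

Apply the tensor-train theorem, and keep only the values on correctly padded words. This gives a series $\varphi$ supported on $\Sigma^{\le l}$, within Euclidean distance $\epsilon/16$ of $\sqrt{r_+}$ on that set. Its rank is at most $(l+1)M$: use one layer of states per position, and absorb the padding into the termination weights.

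By the Cauchy–Schwarz inequality, the pointwise square of $\varphi$ satisfies
$$\|\varphi^2-r\|_1\le\frac{3\epsilon}{16}+\frac\epsilon8+N_r\le\frac\epsilon2 .$$
Its sum is therefore within $\epsilon/2$ of 1. Dividing $\varphi^2$ by its sum gives a stochastic language $q$ with $\|q-r\|_1\le\epsilon$. The rank of $q$ is at most $((l+1)M)^2=(nL/\epsilon)^{O(\sqrt n)}$. ∎

**Corollary 1.** *Fix an integer $C\ge2c_0$. For all sufficiently large $n$ and all $L\ge2n^n$,*
$$\Pi(n,L,L^{-C})=L^{\Theta(\sqrt n)},$$
*where the implied constants depend only on $C$. The lower bound holds as soon as $L\ge n^{27(30C+21)}$.*

*Proof.* The lower bound is Theorem 1. For the upper bound, note that $L^{-C}\le n^{-c_0n}(2L)^{-c_0}$, and apply Theorem 2 with $\epsilon=1/2$. ∎

If we only assume $N_r\le\epsilon/8$, the same proof gives rank $(nL/\epsilon)^{O(n)}$. It suffices to replace Proposition 3 by Jackson's theorem, which approximates $\sqrt{t_+}$ on $[-1,1]$ within $\zeta$ by a polynomial of degree $s=O(\zeta^{-2})$. Applied entrywise to a matrix of rank $n$, such a polynomial gives rank at most $(s+1)^n$.

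## 5 Conclusion

Pseudo-stochastic rational languages were introduced to describe what DEES outputs before it converges. We have shown that they are also exponentially more concise approximators than rational stochastic languages, even when their negative mass is below any fixed inverse polynomial. Hence no repair procedure can in general combine small error, polynomial size and a rational output. Pruning achieves the first two by leaving the rational class. This concerns targets outside the small rational stochastic languages, and does not conflict with identification in the limit.

For long words, the cost of staying in the rational class is $L^{\Theta(\sqrt n)}$. When $L$ is only polynomial in $n$, our bounds place it between $L^{\Omega(\sqrt n)}$ and $L^{O(n)}$. We do not know whether the factor $n^{-c_0n}$ in Theorem 2 can be replaced by an inverse polynomial, which would close this gap.

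## 6 Annex

### 6.1 Proof of Lemma 3

Condition on the lengths of $u$ and $v$. The coordinates of $x(u)$ and $y(v)$ are then independent and centred, with second moments at most $1/3$. Hence
$$1/9\le\mathbb Es_j^2\le(m+1)/9 .$$
This gives $\mathbb Ef\ge1$ and $\mathbb E|f|\le d$ for every pair of lengths. Thus $1\le Z\le d$. A block has mean length $2/\vartheta$ under $\pi\times\pi$, so $\ell(r_1)\le2d/\vartheta=8\beta d^2$.

We now show, still conditionally on the lengths, that
$$\Pr[|s_j|<\delta]\le7\sqrt\delta.\tag{4}$$
Let $t$ be the largest number of bits received by any coordinate. By symmetry, assume that this is a coordinate of $x$. Then every coordinate of $x$ has received at least $t-1$ bits.

Since $s_j+1/3$ is an integer multiple of $4^{-t}$, we have $|s_j|\ge4^{-t}/3$. The event in (4) is therefore empty unless $2^{-t}<\sqrt{3\delta}$. It is also empty unless some $y_i$ occurring in $s_j$ has received a bit, because otherwise $s_j=-1/3$.

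Fix such an index $i$. As $y_i$ is uniform on a grid of midpoints that does not contain 0, we have $\Pr[|y_i|\le\sqrt\delta]\le2\sqrt\delta$. Suppose that $|y_i|>\sqrt\delta$, and fix all coordinates except $x_i$. The event confines $x_i$ to an interval of length at most $2\sqrt\delta$. Its probability is then at most
$$\sqrt\delta+2^{1-t}\le(1+2\sqrt3)\sqrt\delta .$$
This proves (4).

The $s_j$ are conditionally independent, and $f<0$ requires $|s_j|<\delta$ for all $j$. So $\Pr[f<0]\le(7\sqrt\delta)^k\le\delta^{k/3}$. Since $f\ge-\delta^2$ and $Z\ge1$, we get $\eta\le\delta^{2+k/3}$. ∎

### 6.2 Proof of Lemma 5

Let $R=A\times B$, with the conditional measures. The singular value decomposition of $f$ on $R$ gives $f(x,y)=\langle a_x,b_y\rangle$ in $\mathbb R^n$, where $\mathbb E|a_x|^2$ and $\mathbb E|b_y|^2$ both equal the trace norm. This norm is at most $\sqrt n\,(\mathbb E_Rf^2)^{1/2}$.

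Let $A'$ and $B'$ be the rows and columns whose vectors have squared length at most $16\sqrt n\,(\mathbb E_Rf^2)^{1/2}$. Take $Q=A'\times B'$ as a piece, with $\hat Q=R$.

The rest of $R$ is the disjoint union of $(A\setminus A')\times B$ and $A'\times(B\setminus B')$. By Markov's inequality, each has probability at most $|R|/16$. Apply the same procedure to those that are nonempty. The recursion stops because the sets are finite.

At depth $t$ there are at most $2^t$ pieces, each with $|\hat Q|\le16^{-t}|R|$. Therefore
$$\sum_Q(|\hat Q|/|R|)^{3/8}\le\sum_{t\ge0}2^{-t/2}<4.\qquad∎$$

### 6.3 Proof of Lemma 6

We use the dual form of Grothendieck's inequality, whose real constant is less than 2 [11]. Suppose that $g(x,y)=\langle a_x,b_y\rangle$ for vectors of squared length at most $\Gamma'$, in any dimension. Then there are jointly distributed random functions $\xi,\chi$ with values in $\{-1,1\}$ such that $g(x,y)=2\Gamma'\,\mathbb E[\xi(x)\chi(y)]$.

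It follows that
$$2\Gamma'-g=4\Gamma'\,\mathbb E\big[1_{\{\xi=1\}\times\{\chi=-1\}}+1_{\{\xi=-1\}\times\{\chi=1\}}\big]$$
is a combination of weight at most $8\Gamma'$. A product of combinations is a combination, with weight at most the product of their weights. Expanding the exponential, we conclude that
$$e^{-\lambda g}=e^{-2\lambda\Gamma'}\exp\big(\lambda(2\Gamma'-g)\big)\ \text{ is a combination of weight at most }e^{6\lambda\Gamma'}.\tag{5}$$

Let $z=\lambda\Gamma$. We distinguish two cases.

*Case $z\le H$.* Take $G_Q=1_Qe^{-\lambda f}$. The weight bound follows from (5), and $|\lambda f|\le H$ on $Q$. Since $Q$ is not bad,
$$\mathbb E_Q[G_Q\cosh(\lambda f)]=\tfrac12\big(1+\mathbb E_Qe^{-2\lambda f}\big)\le\tfrac32 .$$

*Case $z>H$.* Let $\alpha=1/(4z)$. The ball of radius $\sqrt\Gamma$ in $\mathbb R^n$ contains an $\alpha\sqrt\Gamma$-net with at most $(12z)^n$ points. Assign each $a_x$ and each $b_y$ to a nearest point of the net. This partitions $Q$ into at most $(12z)^{2n}$ rectangles.

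On the rectangle with net points $a_0,b_0$, put $f^\circ=\langle a_0,b_0\rangle$. Then $f-f^\circ$ is the inner product of
$$\big((a_x-a_0)/\sqrt\alpha,\ \sqrt\alpha\,a_0\big)\quad\text{and}\quad\big(\sqrt\alpha\,b_y,\ (b_y-b_0)/\sqrt\alpha\big).$$
These vectors have squared length at most $2\alpha\Gamma=1/(2\lambda)$. In particular, $\lambda|f-f^\circ|\le1/2$.

Keep the rectangles that meet $\{f\ge0\}$. Let $G_Q$ equal $e^{-\lambda f}$ on their union and 0 elsewhere. On each of them, $\lambda f^\circ\ge-1/2$ and $\lambda f\ge-1$. This gives the first two properties. The third follows from $G_Q\cosh(\lambda f)\le(1+e^2)/2<5$.

Finally, apply (5) to $f-f^\circ$ on each kept rectangle. The total weight is at most $e^4(12z)^{2n}$, which is at most $e^{6z}$ for $z\ge4n\ln(2n)$. ∎
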